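\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SA}{\mathcal{A}}
\newcommand{\SB}{\mathcal{B}}
\newcommand{\SF}{\mathcal{F}}
\newcommand{\SG}{\mathcal{G}}
\newcommand{\SO}{\mathcal{O}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\SX}{\mathcal{X}}
\newcommand{\SY}{\mathcal{Y}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rmT}{\mathrm{T}}
\allowdisplaybreaks

\begin{document}

\title{Nearly Tight Limits on the Number of Moving Obstacles for All-Time Safety with Periodic Line-of-Sight Perception}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many unpredictable moving obstacles a robot can avoid forever using only periodic local scans. The robot has radius $\rho$, speed at most $V$, and unconstrained acceleration, and it moves in $\R^d$, $d\ge2$. It takes an omnidirectional line-of-sight scan of range $\bar r\ge8\rho$ every $T$ time units. The obstacles have diameter at most $\rho$ and speed at most $\bar v$, may overlap, and start sufficiently far away. Let $\tau=\max\{T,\bar r/V\}$, and assume that $\bar v\tau\log(\bar r/\rho)$ is at most a small constant times $\rho$. Then, the largest number of obstacles for which a deterministic controller can guarantee safety is $(\rho/(\bar v\tau))(\bar r/\rho)^{d-1}$, up to logarithmic factors. Seeing through obstacles improves this number only logarithmically, whereas also counting coincident obstacles gains a factor $\bar r/\rho$. The safe controller patrols. In contrast, a controller that brings the robot to rest when it sees nothing is defeated by a number of obstacles that does not grow with the scan rate. For integrator chains and a nonholonomic ground robot, we implement the patrol with a time-varying barrier function and a closed-form control that is always feasible.
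\end{abstract}

\section{Introduction}

A robot that shares an unmapped space with moving objects knows only what its sensor has shown it. Control barrier functions (CBFs) \cite{ames} can turn this information into a constraint on the control, and several methods build CBFs from range scans \cite{safari,safari2,long,reactive,bubble}. In particular, Safari and Hoagg \cite{safari} blend local CBFs from periodic scans into one smooth time-varying function, from which they obtain a closed-form safe control. Their theorem assumes that successive perceived sets overlap and that the control acts on the blended function wherever it must. However, moving obstacles can invalidate these assumptions. In \cite[Table II]{safari}, the share of collision-free trials falls from $98.2\%$ with 5 obstacles to $67.8\%$ with 15. The authors attribute the collisions to the disappearance of the perceived safe set, and they observe that the sensor must limit how quickly the environment is allowed to change. This raises a question that does not depend on any one method: for a given sensor, how many moving obstacles can be avoided forever?

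With limited perception and an unrestricted environment, collisions cannot be ruled out \cite{bouraine}. Thus, \cite{bouraine,mitsch,vaskov} guarantee that the robot is at rest, or not at fault, if a collision occurs. Hidden obstacles are addressed in \cite{zhang,occlusion} by planning to reach a terminal set that is known to be safe. However, no fixed region stays safe if obstacles can go anywhere. Avoidance guarantees are also available for obstacles whose states are known \cite{wu} and for obstacles that remain separated \cite{matveev}. The number of obstacles is related to the required robot speed in asteroid avoidance \cite{kohout} and in pursuit games with a fast evader \cite{balister,gillott}. However, these works do not quantify the effect of a periodic sensor with finite range and occlusion.

We answer the question above up to logarithmic factors. Consider obstacles in $\R^d$ with diameter at most $\rho$ and speed at most $\bar v$, which may overlap and which start far from the robot. The robot has radius $\rho$, speed limit $V\in(0,\infty]$, no acceleration limit, scan period $T$, and detection radius $\bar r\ge8\rho$. Define
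\begin{equation}\label{eq:Lambda}
\tau\triangleq\max\Big\{T,\frac{\bar r}{V}\Big\},\quad
\Lambda\triangleq\frac{\rho}{\bar v\tau}\Big(\frac{\bar r}{\rho}\Big)^{d-1},\quad
\ell\triangleq\log\frac{\bar r}{\rho}.
\end{equation}
Roughly, $\Lambda$ is the number of obstacle silhouettes that fit in one scan, times the number of useful scans taken while an obstacle moves by $\rho$. In the plane, $\Lambda=\min\{V,\bar r/T\}/\bar v$. Let $M_{\rm los}$ be the largest number of obstacles that a deterministic controller with omnidirectional line-of-sight perception can always avoid. Theorems \ref{thm:safe} and \ref{thm:trap} provide $c,C>0$, depending only on $d$, such that if $\bar v\tau\ell\le c\rho$, then
\begin{equation}\label{eq:main}
\Big\lfloor\frac{c\Lambda}{\ell^{3}}\Big\rfloor\le M_{\rm los}\le C\Lambda\log\frac{\bar r}{\bar v\tau}.
\end{equation}
The lower bound assumes nothing about the spacing or intent of the obstacles, or about overlap of the perceived sets. The upper bound holds even if the sensor sees through obstacles. If the sensor also counts coincident obstacles, then the limit is $\Lambda\bar r/\rho$ up to constants. Finally, a controller that settles at a goal when it sees nothing is defeated by $C(\bar r/\rho)^{d-1}$ obstacles, whatever $T$ and $V$ are. Thus, faster scanning raises the limit without bound only if the robot keeps moving to look around.

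The proofs use several known ideas. We handle occlusion with a second-moment estimate like the one in Kaufman's proof of the projection theorem \cite{kaufman}. The patrol follows boundaries, as in \cite{lumelsky}, and its analysis uses the cycle-space argument of \cite{timar}. The bound for counting sensors balances scanned volume against boundary growth, as in guaranteed search \cite{mcgee}. The main trap is related to pursuers that repeatedly halve their spacing \cite{gillott} and to sparse walls that are filled in later \cite{spy}. The implementation uses the closed-form control of \cite{safari} and moves an invariant set along a path, as in \cite{wiltz}.

\section{Notation}

Let $d\ge2$. We write $\|\cdot\|$ for the Euclidean norm, $\SB(z,s)$ for the closed ball with center $z$ and radius $s$, $[y,z]$ for a line segment, and $|\cdot|$ for cardinality. Normalized surface measure on the unit sphere is $\sigma$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

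Distinct points of $\Z^d$ are \emph{neighbors} if each coordinate differs by at most one. Paths and connectedness in a scaled copy of $\Z^d$ refer to this relation.

\section{Lines of Sight and Grid Paths}

This section collects three elementary facts, which are proved in the Appendix. The first bounds the size of a shadow.

\begin{proposition}\label{prop:cone}
Let $w\ne z$ and $s,h>0$. The directions of the rays from $z$ that meet $\SB(w,s)$ have $\sigma$-measure at most $C(s/\|w-z\|)^{d-1}$. If $y$ is uniformly distributed in a ball of radius at least $h/2$ contained in $\SB(z,4h)$, then the same bound holds for the probability that $[y,z]$ meets $\SB(w,s)$.
\end{proposition}

Next, consider the box $\SG\triangleq\{0,\ldots,N-1\}^d$ and the face $\SA\subseteq\SG$ on which the last coordinate is zero. Let $\SY\subseteq\SG$ be a set of blocked points.

\begin{proposition}\label{prop:giant}
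If $2(d+1)|\SY|<N^{d-1}$, then some component of $\SG\setminus\SY$ contains more than half of $\SA$.
\end{proposition}

For neighbors $x,z\in\SG\setminus\SY$, write $x\to z$ if either $z\in\SA$ or $x$ has a neighbor in $\SY$. The third fact shows that a search along these arrows loses no connection between points of $\SA$, although it stays on $\SA$ or near $\SY$.

\begin{proposition}\label{prop:arrows}
If $a,a'\in\SA$ lie in the same component of $\SG\setminus\SY$, then $a'$ can be reached from $a$ along arrows.
\end{proposition}

\section{Problem Formulation}

The robot's position $q\colon[0,\infty)\to\R^d$ is continuous, has speed at most $V\in(0,\infty]$, and satisfies $q(0)=0$. An \emph{environment} is a finite list of moving obstacles $\SO_i(t)\subset\R^d$, with union $\SO(t)$, that satisfies the following:
\begin{enumerate}
\item[(A1)] Each $\SO_i(t)$ is nonempty and compact, with diameter at most $\rho$.
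\item[(A2)] The Hausdorff distance between $\SO_i(t)$ and $\SO_i(s)$ is at most $\bar v|t-s|$.
\item[(A3)] $\dist(0,\SO(0))\ge L$.
\end{enumerate}
Obstacles may deform and overlap. Assumption (A3) gives the robot a chance to start outside a trap. The safe set is
\[
\SSS_{\rm s}(t)\triangleq\{z\in\R^d\colon\dist(z,\SO(t))\ge\rho\}.
\]

The robot scans at the times $kT$, $k=0,1,\ldots$. With \emph{line-of-sight perception}, scan $k$ returns an arbitrary set $\SSS_k\subseteq\R^d$ such that:
\begin{enumerate}
\item[(P1)] If $z\in\SSS_k$, then $\dist(z,\SO(kT))\ge2\rho$.
\item[(P2)] If $\|z-q(kT)\|\le\bar r/2$ and the distance from $[q(kT),z]$ to $\SO(kT)$ is at least $3\rho$, then $z\in\SSS_k$.
\end{enumerate}
The set $\SSS_k$ plays the role of the local safe set in \cite{safari}. For example, an ideal LiDAR of range $\bar r\ge4\rho$ can return all $z$ such that $\SB(z,2\rho)$ is visible and free. The gap between $2\rho$ and $3\rho$ leaves room for sensing error.

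For comparison, we consider two stronger sensors. \emph{Occupancy perception} returns $\SO(kT)\cap\SB(q(kT),\bar r)$, and thus has no occlusion. \emph{Object perception} lists the nonempty sets $\SO_i(kT)\cap\SB(q(kT),\bar r)$, with repetitions.

A \emph{controller} is a deterministic map from the data of scans $0,\ldots,k$ to the robot's path on $[kT,(k+1)T]$. Its memory and computation are unrestricted. We take it to be defined on all data sequences, for example, by stopping the robot on any sequence for which it was not designed.

\begin{definition}
The \emph{capacity} of a type of perception is the largest $M$ for which there exist $L<\infty$ and a controller such that $q(t)\in\SSS_{\rm s}(t)$ for all $t\ge0$, all environments with at most $M$ obstacles, and all admissible scans. The capacities of line-of-sight, occupancy, and object perception are $M_{\rm los}$, $M_{\rm occ}$, and $M_{\rm obj}$.
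\end{definition}

Throughout, we assume that
\begin{equation}\label{eq:standing}
\bar r\ge8\rho,\qquad \bar v\tau\le\rho.
\end{equation}
Each sensor can simulate the preceding one, so $M_{\rm los}\le M_{\rm occ}\le M_{\rm obj}$.

Theorems are stated in general units. In the constructions and proofs, we choose units such that $\rho=\bar v=1$. Hence, $\bar r\ge8$, $\tau\le1$, and $\Lambda=\bar r^{d-1}/\tau$.

\section{Certifying Free Space under Occlusion}\label{sec:survey}

A few obstacles can cast shadows of large volume, and each shadow may hide more obstacles. This section shows that $C\ell$ well-chosen scans confine the possible obstacle locations in an uncrowded region to a set that obstructs neither motion nor further scanning.

We construct a smooth \emph{plan} $p\colon[0,\infty)\to\R^d$ and require only that
\begin{equation}\label{eq:track}
\|q(t)-p(t)\|\le\rho/4.
\end{equation}
One may take $q=p$. The tolerance is used in Section \ref{sec:application}.

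Let $h\triangleq\bar r/8\ge1$. The points of $(h/\sqrt d)\Z^d$ are called \emph{sites}. Neighboring sites are at most $h$ apart. Let $\epsilon>0$ be a sufficiently small constant that depends only on $d$.

\begin{definition}
A \emph{cover} is a finite family $\SF$ of closed balls whose radii $s$ are at least one and satisfy $\sum s^{d-1}\le\epsilon h^{d-1}$. It \emph{certifies} the site $a$ at time $t$ if every point of $\SB(a,h)\setminus\bigcup\SF$ is at distance at least $5/4$ from $\SO(t)$. A point $z\in\SB(a,h)$ is a \emph{hub} of $(a,\SF)$ if $[y,z]$ misses $\bigcup\SF$ for more than half, by volume, of the points $y\in\SB(a,h)$.
\end{definition}

\begin{lemma}\label{lem:hub}
The hubs of $(a,\SF)$ fill at least $3/4$ of every ball of radius $h/2$ in $\SB(a,h)$. Any two hubs are joined by a path of two segments in $\SB(a,h)\setminus\bigcup\SF$.
\end{lemma}

\begin{proof}
Let $y$ and $z$ be independent and uniform in $\SB(a,h)$. For every $w$, the mean of $\|w-z\|^{1-d}$ is at most $Ch^{1-d}$. Thus, Proposition \ref{prop:cone} implies that $[y,z]$ meets $\bigcup\SF$ with probability at most $C\epsilon$. By Markov's inequality, the points that are not hubs fill at most a fraction $2C\epsilon\le2^{-d-2}$ of $\SB(a,h)$, which gives the first statement. The second holds because two sets that each fill more than half of $\SB(a,h)$ intersect.
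\end{proof}

The plan consists of \emph{steps} of duration $\Delta\triangleq T\lceil2\tau/T\rceil\in[2\tau,3\tau]$, which begin and end at scan times. In a step, $p$ moves between two hubs of one pair $(a,\SF)$ along the path in Lemma \ref{lem:hub}. Each segment takes time $\Delta/2$ and is parametrized by a smooth nondecreasing surjection $\eta\colon[0,1]\to[0,1]$ that is constant near both endpoints and satisfies $\eta'\le2$. Hence,
\begin{equation}\label{eq:speed}
\|\dot p\|\le4h/\tau\le V/2.
\end{equation}
If $\SF$ certifies $a$ throughout the step, then \eqref{eq:track} implies that the step is safe.

If $a'$ equals or neighbors $a$, and $\SF'$ is any cover, then Lemma \ref{lem:hub} provides a common hub of $(a,\SF)$ and $(a',\SF')$ in $\SB((a+a')/2,h/2)$. A step to this hub is a \emph{transfer} to $(a',\SF')$.

Next, we define a \emph{survey} of such a site $a'$ from $(a,\SF)$. Every point of $\SB(a',h)$ is within $1/4$ of
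\[
Z_0\triangleq\SB(a',h+\tfrac14)\cap\tfrac{1}{2\sqrt d}\Z^d.
\]
Fix an upper bound $n_0=Ch^d$ on $|Z_0|$, let $n_j\triangleq2^{-j}n_0$, and let $J\le C\ell$ be the least integer with $n_J<1$. Define
\[
\beta\triangleq2^{1-d}\epsilon h^{d-1}/J.
\]
The survey starts with the unresolved set $Z=Z_0$ and with $\SF'=\emptyset$. Round $j\in\{0,\ldots,J-1\}$ begins with $|Z|\le n_j$ and proceeds as follows:
\begin{enumerate}
\item[(S1)] While there are $z\in Z$ and $s\in\{1,2,4,\ldots\}$ with $|Z\cap\SB(z,s)|>n_js^{d-1}/\beta$, add $\SB(z,2s)$ to $\SF'$ and delete $Z\cap\SB(z,s)$ from $Z$.
\item[(S2)] Step to a viewpoint $y$ given by Lemma \ref{lem:view} below. Delete from $Z$ every point in the scan $\SSS_k$ that ends this step.
\item[(S3)] If $|Z|>n_{j+1}$, then stop. The survey \emph{fails}.
\end{enumerate}
The survey \emph{passes} if it completes all $J$ rounds without failing.

To choose the viewpoint, call $z\in Z$ \emph{exceptional for $y$} if $\|z-y\|\le h/16$, or if $[y,z]$ meets $\SB(w,5s)$ for some $\SB(w,s)\in\SF$ with $\|w-z\|\ge h/64$. Let $\Pi(y)$ be the number of pairs $(z,z')\in Z\times Z$ such that $[y,z]$ meets $\SB(z',6)$. These notions involve only $\SF$ and $Z$, which the controller knows.

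\begin{lemma}\label{lem:view}
After (S1), there is a hub $y\in\SB(a,h/2)$ of $(a,\SF)$ for which at most $n_j/4$ points are exceptional and $\Pi(y)\le C\ell n_j^2/\beta$.
\end{lemma}

\begin{proof}
Let $y$ be uniform in $\SB(a,h/2)$, and note that $\|y-z\|\le3h$ for all $z\in Z$. By Proposition \ref{prop:cone}, each $z$ is exceptional with probability at most $8^{-d}+C\epsilon\le1/16$. Thus, more than $n_j/4$ points are exceptional with probability at most $1/4$.

Proposition \ref{prop:cone} also bounds the mean of $\Pi(y)$ by
\[
C\sum_{z\in Z}\sum_{z'\in Z}\max\{1,\|z-z'\|\}^{1-d}.
\]
Split the inner sum into at most $C\ell$ dyadic ranges of distance. Since (S1) has terminated, each range contributes at most $Cn_j/\beta$. Hence, the mean is at most $C\ell n_j^2/\beta$, and $\Pi(y)$ exceeds four times this bound with probability at most $1/4$. Finally, $y$ is not a hub with probability at most $1/4$. Some $y$ avoids all three events.
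\end{proof}

The following result is the key estimate. Part (a) shows that a survey never gives a false certificate, and part (b) shows that it fails only if many obstacles are actually present.

\begin{proposition}\label{prop:survey}
Assume that \eqref{eq:track} holds and that $\SF$ certifies $a$ throughout the survey. Then, there is $m_0=ch^{d-1}/\ell^2$ such that the following hold:
\begin{enumerate}
\item[(a)] If the survey passes, then $\SF'$ is a cover, and it certifies $a'$ at each time that is within $1/2$ of all scans of the survey.
\item[(b)] If at most $m_0$ obstacles meet $\SB(a',6h)$ at each scan of the survey, then the survey passes.
\end{enumerate}
\end{proposition}

\begin{proof}
To prove (a), note that round $j$ deletes at most $n_j$ points. Thus, (S1) adds balls whose radii, raised to the power $d-1$, sum to at most $2^{d-1}\beta$. Summing over $J$ rounds shows that $\SF'$ is a cover. At the end, $Z$ is empty. A point of $\SB(a',h)\setminus\bigcup\SF'$ is within $1/4$ of some $z\in Z_0$. This $z$ cannot have been deleted in (S1), so it belongs to a scan $\SSS_k$ of the survey. By (P1) and (A2), the point has clearance at least $2-1/4-1/2=5/4$.

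To prove (b), consider round $j$. Let $H$ be the set of points that remain after (S2) and are not exceptional for $y$. It suffices to show that $|H|\le n_j/4$.

Let $z\in H$. Since $\|z-q(kT)\|\le4h=\bar r/2$, it follows from (P2) and \eqref{eq:track} that some $o\in\SO(kT)$ is within $4$ of $[y,z]$. In particular, $o\in\SB(a',6h)$. Suppose that $\|o-y\|\le h/32$. Then, $o\in\SB(a,h)$, so $o$ lies in some $\SB(w,s)\in\SF$. Since $1\le s\le\epsilon^{1/(d-1)}h\le h/64$, the segment $[y,z]$ meets $\SB(w,5s)$, and
\[
\|w-z\|\ge\tfrac{h}{16}-\tfrac h{32}-\tfrac h{64}=\tfrac h{64}.
\]
Thus, $z$ is exceptional, which is a contradiction. Hence, $\|o-y\|>h/32$.

Choose one such point $o_i$ from each obstacle that contains one. There are at most $m_0$ chosen points, and (A1) implies that for each $z\in H$, the segment $[y,z]$ meets some $\SB(o_i,5)$. Let $\Theta$ be the set of directions of the rays from $y$ that meet some $\SB(o_i,8)$. Proposition \ref{prop:cone} gives $\sigma(\Theta)\le Cm_0h^{1-d}$.

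For $z\in H$, let $K_z$ be the set of unit vectors within $1/h$ of $(z-y)/\|z-y\|$. These caps have a common measure $\kappa\ge ch^{1-d}$. Since $\|z-y\|\le3h$, we have $K_z\subseteq\Theta$. Moreover, if $K_z$ meets $K_{z'}$ and $\|z'-y\|\le\|z-y\|$, then $[y,z]$ meets $\SB(z',6)$. Thus, at most $2\Pi(y)$ ordered pairs of caps intersect, and the Cauchy--Schwarz inequality yields
\[
(\kappa|H|)^2=\Big(\int_\Theta\sum_{z\in H}\mathbf 1_{K_z}\,{\rm d}\sigma\Big)^2\le2\kappa\,\sigma(\Theta)\,\Pi(y).
\]
Therefore,
\[
|H|^2\le Cm_0\Pi(y)\le Cm_0\ell^2h^{1-d}n_j^2,
\]
which is at most $n_j^2/16$ if the constant in $m_0$ is small enough.
\end{proof}

\section{Safe Control for All Time}

Certifying only the space around the robot is not enough, because obstacles can form an enclosure out of sight. We therefore maintain a connected set of certified sites that is too large to enclose, and we renew it before its certificates expire. The set can also follow a desired trajectory $q_{\rm d}$.

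\begin{theorem}\label{thm:safe}
There exist $c,C>0$, depending only on $d$, with the following property. Assume \eqref{eq:standing} and
\begin{equation}\label{eq:hyp}
\bar v\tau\ell\le c\rho,\qquad M\le c\Lambda/\ell^3,
\end{equation}
and define $L\triangleq C\big(\bar r+\rho(M\ell^2)^{1/(d-1)}\big)$. Let $q_{\rm d}$ start at the origin and have speed at most $\bar v\bar r/(2\sqrt d\rho)$. Then, line-of-sight perception can be used to generate a smooth plan $p$ causally, with $p(0)=0$ and $\|\dot p\|\le V/2$, such that the following holds. For every environment with at most $M$ obstacles, every $q$ that satisfies \eqref{eq:track}, and all $t\ge0$,
\[
q(t)\in\SSS_{\rm s}(t),\qquad\|q(t)-q_{\rm d}(t)\|\le L.
\]
In particular, $M_{\rm los}\ge\lfloor c\Lambda/\ell^3\rfloor$.
\end{theorem}

\begin{proof}
By \eqref{eq:hyp}, $\Delta\le1/4$. Divide time into phases $i=0,1,\ldots$ of length $T_{\rm p}\triangleq\Delta\lfloor1/(4\Delta)\rfloor\in[1/8,1/4]$. By Proposition \ref{prop:survey}(a), a cover produced in one phase certifies its site until the end of the next phase.

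Call a site $a$ \emph{crowded} in a phase if more than $m_0$ obstacles meet $\SB(a,7h)$ when the phase begins. By (A2) and Proposition \ref{prop:survey}(b), only surveys of crowded sites can fail. Each obstacle is counted at no more than $C$ sites. Thus, the number of crowded sites is at most $N_{\rm c}\triangleq CM/m_0$. Let $N$ be the least positive integer with $N^{d-1}>2(d+1)N_{\rm c}$, and define
\begin{equation}\label{eq:K}
K\triangleq N^{d-1}+5^dN_{\rm c}\le C(1+M\ell^2\bar r^{1-d}).
\end{equation}

Let $a_i$ be the site obtained by rounding down each coordinate of $q_{\rm d}(iT_{\rm p})$, and let $a_{-1}\triangleq0$. The speed bound on $q_{\rm d}$ implies that $a_i$ equals or neighbors $a_{i-1}$. Define
\[
\SG_i\triangleq a_i+\tfrac h{\sqrt d}\SG,\qquad\SA_i\triangleq a_i+\tfrac h{\sqrt d}\SA.
\]
We maintain the following invariant at the start of phase $i$:
\begin{enumerate}
\item[(I)] The controller holds a connected set $\Gamma\subseteq\SG_{i-1}$ of at most $K$ sites that contains more than half of $\SA_{i-1}$. Each site of $\Gamma$ has a cover that certifies it throughout phase $i$, and $p$ is at a hub of one of these pairs.
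\end{enumerate}
The constant in $L$ can be chosen such that $L\ge(N+4)h$. Then, (A3) implies (I) for $i=0$, with $\Gamma=\SA_{-1}$ and empty covers.

In phase $i$, each site is surveyed at most once. The plan tours a spanning tree of $\Gamma$ by transfers. At each $a\in\Gamma\cap\SA_{i-1}$, it surveys $a^+\triangleq a+a_i-a_{i-1}\in\SA_i$, unless this has been done. If $a^+$ has passed and has not been visited by a search in this phase, then the plan transfers to $a^+$, performs the following depth-first search, and returns to $a$.

On first visiting a site $x$, the search surveys all unsurveyed neighbors of $x$ in $\SG_i$. This determines the arrows from $x$ in Proposition \ref{prop:arrows}, where the box is $\SG_i$, the face is $\SA_i$, and $\SY$ is the set of sites whose surveys fail in this phase. The search follows each arrow to an unvisited site and then backtracks. These moves are transfers between sites that have passed, using their new covers.

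A visited site lies in $\SA_i$ or within two moves of a failed site. Hence, at most $K$ sites are visited. For a visited site $x$, let $\SX(x)$ be the set reachable from $x$ along arrows. It is connected, and at the end of the tour it consists of visited sites and is known to the controller.

By Proposition \ref{prop:giant}, some component of the uncrowded sites in $\SG_i$ contains more than half of $\SA_i$. By (I), the sites $a^+$ also make up more than half of $\SA_i$. Thus, one of them lies in that component, so it passes and is visited. Since $\SY$ consists of crowded sites, Proposition \ref{prop:arrows} implies that $\SX(a^+)$ contains more than half of $\SA_i$. The controller selects any $a^+$ with this last property, moves to it through $\Gamma$, and waits at a hub of its new cover until the phase ends. Setting $\Gamma=\SX(a^+)$ restores (I).

It remains to check that this work fits in the phase. There are at most $(3^d+1)K$ surveys, each of at most $J$ steps, and at most $CK$ transfers. By \eqref{eq:K} and \eqref{eq:hyp}, the total time is at most
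\[
CKJ\Delta\le C\tau\ell(1+M\ell^2\bar r^{1-d})\le1/8.
\]
At all times, $p$ lies in $\SB(a,h)\setminus\bigcup\SF$ for some $a\in\SG_{i-1}\cup\SG_i$ that is certified by $\SF$. Thus, \eqref{eq:track} gives $q(t)\in\SSS_{\rm s}(t)$ and $\|q(t)-q_{\rm d}(t)\|\le(N+4)h\le L$.
\end{proof}

With the stronger sensors, the same patrol needs no logarithms.

\begin{theorem}\label{thm:strong}
There exists $c>0$, depending only on $d$, such that if $\bar r\ge8\rho$ and $\bar v\tau\le c\rho$, then $M_{\rm occ}\ge\lfloor c\Lambda\rfloor$ and $M_{\rm obj}\ge\lfloor c\Lambda\bar r/\rho\rfloor$.
\end{theorem}

\begin{proof}
With occupancy perception, a survey uses one scan. Let $\SF'$ consist of the balls $\SB(z,1)$ with $z\in Z_0$ and $\dist(z,\SO(kT))<2$, and pass if $\SF'$ is a cover. Each obstacle contributes at most $C$ balls. Thus, Proposition \ref{prop:survey} holds with $J=1$ and $m_0=ch^{d-1}$, and the preceding proof applies with $\ell$ replaced by one.

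With object perception, take $q_{\rm d}=0$, a sufficiently large $L$, and the longer phases $T_{\rm p}=\Delta\lfloor h/(4\Delta)\rfloor\in[h/8,h/4]$. A survey of $a'$ uses one scan and passes if at most $m_0\triangleq\epsilon(h/3)^{d-1}$ obstacles meet $\SB(a',4h)$. This ball is in range from $a'$ and from its neighbors. After a pass, at most $m_0$ obstacles meet $\SB(a',3h)$ at any time until the end of the next phase. During that period, each scan from $a'$ or a neighbor yields a fresh cover, namely, one ball of radius $3$ about a point of each such obstacle. This cover certifies $a'$ for the next $1/2$ time unit.

Make every step a transfer to a cover computed at the start of that step, keeping the same site when the plan would otherwise wait. Each cover is then needed for only $2\Delta\le1/2$. In (I), require that the sites of $\Gamma$ passed in the previous phase and that $p$ is at a hub of the latest cover. Define crowded sites using $\SB(a,5h)$. The rest of the proof is unchanged, and the time requirement becomes $C\tau(1+M\bar r^{1-d})\le h/8$. This holds for $M\le c\bar r^d/\tau$.
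\end{proof}

\section{Environments That Defeat Every Controller}

In this section, all obstacles are congruent balls of any fixed diameter in $[0,\rho]$. Their centers are called \emph{particles}. A particle farther than $\bar r+1$ from the robot is invisible to both occupancy and object perception. Each construction ends with the following cage.

\begin{lemma}\label{lem:cage}
Assume that at some time the robot is in a compact set $U$, and every boundary point of $U$ is within $1/4$ of one of finitely many particles. Then, these particles can move with speed at most one so that one of them comes within $1/4$ of the robot, however the robot moves.
\end{lemma}

\begin{proof}
Slowly contract $U$ and the particles to a point by a common homothety. By continuity, the robot either meets the boundary of the contracting set or is at the final point when the contraction ends.
\end{proof}

The first consequence explains why Theorem \ref{thm:safe} uses a patrol. It applies, for example, to a safety filter that lets the robot stop at its goal in free space.

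\begin{proposition}\label{prop:passive}
Consider a controller with object perception under which $q(t)$ converges in the empty environment. Then, for every $L$, some environment with at most $C(\bar r/\rho)^{d-1}$ obstacles causes a collision.
\end{proposition}

\begin{proof}
The particles wait far from the robot's bounded path until the robot stays within distance one of its limit. They then move radially to a $1/4$-net on the sphere of radius $\bar r+3$ about that limit. None is detected, and Lemma \ref{lem:cage} applies.
\end{proof}

Lemma \ref{lem:cage} also shows that a robot confined to a ball of radius $L'$ is defeated by $C(1+L'/\rho)^{d-1}$ obstacles. Hence, the exponent $1/(d-1)$ in the tracking bound of Theorem \ref{thm:safe} cannot be reduced.

To treat arbitrary controllers, divide time into \emph{slots} $[i\tau,(i+1)\tau)$. Each slot contains a scan. Let $y_i$ be the robot's position at the first one. Either the slot has only one scan or $V\tau=\bar r$. Thus, all scan positions in slot $i$ lie in $\SB(y_i,\bar r)$.

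The next theorem gives the upper bound in \eqref{eq:main}. The proof builds infinitely many cages out of groups of coincident particles that split repeatedly, and then it discards the particles that the robot's observations do not require.

\begin{theorem}\label{thm:trap}
Assume \eqref{eq:standing}. For every $L$ and every controller with occupancy perception, some environment with at most
\begin{equation}\label{eq:upper}
C\Lambda\Big[1+\Big(\frac\rho{\bar r}\Big)^{d-2}\log\frac{\bar r}{\bar v\tau}\Big]
\end{equation}
obstacles causes a collision, where $C$ depends only on $d$. Hence, \eqref{eq:upper} bounds $M_{\rm occ}$ and $M_{\rm los}$.
\end{theorem}

\begin{proof}
\emph{An infinite family of particles.}
Let $\delta\triangleq1/(48\sqrt d)$ and $s_j\triangleq\delta2^j$. Let $j_1$ be the least integer with $s_{j_1}\ge\bar r$, and let $D\triangleq s_{j_1}<2\bar r$. Let $W$ be the set of points in $\delta\Z^d$ with at least one coordinate in $D\Z$. For $z\in\R^d$, let $z^{(j)}\triangleq s_j\lfloor z/s_j\rfloor$, with rounding in each coordinate.

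We choose an integer $j_3$ and a shift $\xi\in\R^d$ below. Define $t_j\triangleq2^{j_3}-2^j$ for $0\le j\le j_3$. \emph{Stage $j$} is the interval $[t_{j+1},t_j]$, which has length $2^j$ and meets at most $3\cdot2^j/\tau$ slots. Note that the stages occur in decreasing order of $j$. For each $z\in W$, a particle is at $\xi+z^{(j)}$ at time $t_j$ and moves linearly during each stage. Its speed is at most $\sqrt d\delta\le1$.

During stage $j$, the particles with the same $z^{(j)}$ coincide. We call them a \emph{stack} of stage $j$. A stack stays within $\sqrt ds_j$ of $\xi+z^{(j)}$. Counting lattice points gives the following:
\begin{enumerate}
\item[(i)] If $j<j_1$, then at most $C(\bar r/2^j)^{d-1}$ stacks of stage $j$ enter a given ball of radius $3\bar r$. This holds because $z^{(j)}\in W\cap s_j\Z^d$.
\item[(ii)] For every $j$, at most $C$ stacks of stage $j$ enter a given ball of radius $4\cdot2^j$.
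\end{enumerate}
A stack is \emph{seen} if it is within $\bar r+1$ of the robot at a scan in its stage.

\emph{Early stages are unseen.}
Run the controller in the empty environment, and let $\xi$ be uniform in $[0,s_{j_3})^d$. At a fixed time in a stage $j\ge j_1$, the particles occupy at most $2^d$ cosets of $s_{j+1}\Z^d$. They move by at most one during a slot. Thus, a given slot sees a stack of that stage with probability at most $C(\bar r/2^j)^d$. For $j_2\ge j_1$, the probability of seeing anything in the stages $j\ge j_2$ is therefore at most
\[
C\bar r^d\tau^{-1}2^{-j_2(d-1)}.
\]
This is at most $1/4$ for some $j_2\le C\log(\bar r/\tau)$ that does not depend on $j_3$. Take $j_3\ge j_2+3$ so large that the probability of a particle in $\SB(0,L+1)$ at time zero is at most $1/4$. Fix $\xi$ for which neither event occurs.

From now on, run the controller against the infinite family. By induction on the scans, this run agrees with the empty run until $t_{j_2}$. Thus, no stack of a stage $j\ge j_2$ is seen.

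\emph{Few stacks are seen in the middle stages.}
Call the robot \emph{exposed} at time $t$ if some path of speed at most one reaches $q(t)$ at time $t$ in the following way. The path first follows a particle, and after leaving that particle, it is farther than $\bar r+1$ from the robot at every scan. If there is no exposure in $(0,t_0]$, then let $\hat t\triangleq t_0$. Otherwise, let $\hat t\triangleq kT$, where $k$ is the least integer such that an exposure in $(0,t_0]$ lies in $(kT,(k+1)T]$. In both cases, there is no exposure in $(0,\hat t]$. We count only the stacks seen by time $\hat t$.

Fix $j$ with $j_1\le j<j_2$. Let $I$ index the slots that meet $[t_{j+3},t_j]$, so that $|I|\le C2^j/\tau$. We claim that if $t\le\hat t$ is a scan time in stage $j$ and $y=q(t)$, then
\begin{equation}\label{eq:claim}
|\{i\in I\colon\|y_i-y\|\le2^j\}|\ge c2^j/\bar r.
\end{equation}

Let $e_1$ be the first coordinate vector, and define $w\triangleq\xi+(y-\xi)^{(j+3)}+s_{j+3}e_1$. Since $s_{j+2}\Z^d\subseteq W$, some particle moves from $w$ to $w+s_{j+2}e_1$ in stage $j+2$. Its distance from $y$ stays at most $\sqrt ds_{j+3}+s_{j+2}\le2^j/4$. Its squared distance increases by at least $s_{j+2}^2$, because $w-y$ has positive first coordinate. Hence, its distance from $y$ sweeps an interval in $(0,2^j/4]$ of length at least $c2^j$.

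First, suppose that every number in this interval is within $3\bar r$ of $\|y_i-y\|$ for some $i\in I$. Each $i$ accounts for length at most $6\bar r$, and $3\bar r\le2^j/4$. Thus, \eqref{eq:claim} holds.

Otherwise, the particle meets a sphere $\Sigma$, centered at $y$ and of radius at most $2^j/4$, that is farther than $3\bar r$ from all $y_i$ with $i\in I$. Hence, $\Sigma$ is farther than $\bar r+1$ from every scan position in $[t_{j+3},t_j]$. A path can follow the particle to $\Sigma$, move along $\Sigma$ to any prescribed point by time $t_{j+2}+2^j$, and wait there. Since the robot is not exposed, it does not meet $\Sigma$ during $[t_{j+2}+2^j,t]$. It is at the center at time $t$, so it is inside $\Sigma$ throughout this interval. The interval has length at least $2^j$ and thus contains at least $2^j/\tau-2\ge2^j/\bar r$ whole slots. This proves \eqref{eq:claim}.

Among the scan positions in stage $j$ up to time $\hat t$, choose a maximal set whose pairwise distances exceed $3\cdot2^j$. The balls of radius $2^j$ about these points are disjoint, so \eqref{eq:claim} shows that there are at most $C\bar r/\tau$ of them. Each seen stack comes within $4\cdot2^j$ of one of these points. By (ii), at most $C\bar r/\tau$ stacks of stage $j$ are seen.

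\emph{A finite environment.}
For $j<j_1$, (i) shows that at most $C\tau^{-1}\bar r^{d-1}2^{-j(d-2)}$ stacks of stage $j$ are seen. These bounds have a geometric sum if $d\ge3$. If $d=2$, then there are $j_1\le j_2$ equal terms. Thus, the total number of seen stacks is at most
\begin{equation}\label{eq:count}
C\tau^{-1}\big(\bar r^{d-1}+\bar r\log(\bar r/\tau)\big).
\end{equation}
Keep one particle, with its entire path, from each seen stack. Occupancy does not reveal multiplicity. Hence, by induction on the scans, these finitely many particles produce the same data and the same robot path as the infinite family through time $\hat t$. Keeping more particles of the family does not change this.

If there is an exposure, then add one particle that follows a path exposing the robot at some time in $(\hat t,\hat t+T]$. It changes no scan through time $\hat t$, and thus it does not change the robot's path through time $\hat t+T$. A collision results.

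If there is no exposure, then $q(t_0)$ lies in a closed cube of the grid $\xi+D\Z^d$. Also keep the at most $C\bar r^{d-1}$ particles that are on the boundary of this cube at time $t_0$. They form a $1/4$-net of that boundary, so Lemma \ref{lem:cage} gives a collision. In either case, \eqref{eq:count} yields \eqref{eq:upper}.
\end{proof}

\begin{remark}\label{rem:disjoint}
For line-of-sight perception, the bound \eqref{eq:upper} also holds with pairwise disjoint balls, provided that they may be small. Apply Theorem \ref{thm:trap} with point obstacles and clearance $L+1$, and give the controller the sets
\[
\SSS_k=\{z\in\SB(q(kT),\bar r/2)\colon\dist(z,\SO(kT))\ge5/2\}.
\]
The difference of two Lipschitz paths has an image of measure zero in $\R^d$. Thus, generic constant translations of norm less than $1/8$ keep the particles apart until the collision, after which they can stop. Replace the particles by disjoint balls of a common radius less than $1/8$. The same sets $\SSS_k$ satisfy (P1) and (P2), and the collision persists.
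\end{remark}

The last bound matches Theorem \ref{thm:strong} for object perception.

\begin{theorem}\label{thm:obj}
Assume \eqref{eq:standing}. Then, $M_{\rm obj}\le C\Lambda\bar r/\rho$, where $C$ depends only on $d$.
\end{theorem}

\begin{proof}
Fix $L$, and run any controller in the empty environment. Tile $\R^d$ by closed grid cubes of side $\bar r$. Divide time into closed epochs $k=1,2,\ldots$, whose common length is a multiple of $T$ in $[\sqrt d\bar r,\sqrt d\bar r+1]$. A cube is \emph{watched} in an epoch if it is within $\bar r+1$ of a scan position in that epoch. Counting slots shows that at most $K'\triangleq C\bar r/\tau$ cubes are watched per epoch.

Let $E_0$ be the set of cubes that meet $\SB(0,L+1)$. Let $\partial E_k$ be the set of cubes in $E_k$ that touch a cube outside $E_k$. Define $E_{k+1}$ as the union of $E_k\setminus\partial E_k$ and the cubes watched in epoch $k+1$.

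At the end of epoch $k$, every point of a cube outside $E_k$ can be reached by an undetected particle that starts outside $\SB(0,L+1)$. Indeed, such a cube is unwatched in epoch $k$ and touches a cube outside $E_{k-1}$. By induction, a particle can reach a common point of the two cubes by the start of the epoch. It can then move within the unwatched cube to the required point.

Since $0\le|E_{k+1}|\le|E_k|-|\partial E_k|+K'$, some $k\ge1$ satisfies $|\partial E_k|\le K'$. Let $U$ be the union of the cubes in $E_k$. It contains the robot at the end of epoch $k$. Its boundary consists of at most $2dK'$ faces, each shared with a cube outside $E_k$. Thus, $CK'\bar r^{d-1}\le C\bar r^d/\tau$ undetected particles can form a $1/4$-net on that boundary, and Lemma \ref{lem:cage} applies.
\end{proof}

For fixed $\bar r/\rho$, Theorems \ref{thm:safe} and \ref{thm:obj} show that all three capacities have exact order $\rho/(\bar v\tau)$ as $\bar v\tau/\rho\to0$.

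\section{Application to Robots with Inertia}\label{sec:application}

Consider $\dot x=f(x)+g(x)u$ with unconstrained input $u$, and let $L_f$ and $L_g$ denote Lie derivatives with respect to $x$. We treat two systems, each initially at rest at the origin. As before, $\rho=\bar v=1$, and $p$ is the plan from Theorem \ref{thm:safe}.

The first system is a chain of $r\ge1$ integrators, in which $u$ is the $r$th derivative of $q$. The case $r=2$ is the quadrotor design model in \cite{safari}. Write this system as $\dot x=Ax+Bu$, and let $P$ be the positive-definite solution of $A^\rmT P+PA-PBB^\rmT P+I=0$. Let $e$ consist of $q-p$ and its first $r-1$ derivatives. For $\mu>0$, define
\begin{equation}\label{eq:psi1}
\psi(t,x)\triangleq\mu^2-e^\rmT Pe.
\end{equation}

The second system is the ground robot in \cite{safari}, namely,
\[
\dot q=v\,n(\theta),\qquad\dot v=u_1,\qquad\dot\theta=u_2,
\]
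where $d=2$, $n(\theta)\triangleq[\cos\theta\ \ \sin\theta]^\rmT$, and $\theta$ is taken modulo $2\pi$. Let $e\triangleq q+\mu n-p$ and $\nu\triangleq v-n^\rmT(\dot p-e)$, and define
\begin{equation}\label{eq:psi2}
\psi(t,x)\triangleq4\mu^2-\|e\|^2-\nu^2.
\end{equation}

For either system, let $u_{\rm d}(t,x)$ be a locally Lipschitz desired control. The minimum-intervention control of \cite{safari}, with unit gains, is
\begin{gather}
u=u_{\rm d}+\lambda\,(L_g\psi)^\rmT,\qquad
\lambda\triangleq\frac{\max\{0,-\omega\}}{\|L_g\psi\|^2+\psi^2},\label{eq:u}\\
\omega\triangleq\tfrac{\partial\psi}{\partial t}+L_f\psi+L_g\psi\,u_{\rm d}+\psi,\nonumber
\end{gather}
where $\lambda\triangleq0$ wherever $\omega>0$. Feasibility of this control rests on assumption (A5) of \cite{safari}. For \eqref{eq:psi1} and \eqref{eq:psi2}, that condition can be proved.

\begin{theorem}\label{thm:cbf}
Assume the hypotheses of Theorem \ref{thm:safe}, and let $\mu>0$ be sufficiently small. For either system, \eqref{eq:u} is locally Lipschitz, and the closed loop has a unique solution on $[0,\infty)$. For all $t\ge0$, this solution satisfies $q(t)\in\SSS_{\rm s}(t)$, $\|\dot q(t)\|\le V$, and $\|q(t)-q_{\rm d}(t)\|\le L$.
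\end{theorem}

\begin{proof}
Suppose that $\psi=0$ and $L_g\psi=0$. For \eqref{eq:psi1}, we have $e\ne0$ and $B^\rmT Pe=0$. Thus,
\[
\omega=-e^\rmT(A^\rmT P+PA)e=\|e\|^2>0.
\]
For \eqref{eq:psi2}, $\partial\psi/\partial v=0$ gives $\nu=0$, and then $\partial\psi/\partial\theta=0$ shows that $e$ is parallel to $n$. Thus,
\[
\omega=-2e^\rmT(vn-\dot p)=2\|e\|^2=8\mu^2>0.
\]
Hence, $\lambda$ vanishes near each zero of its denominator, and \eqref{eq:u} is locally Lipschitz.

Along a solution, $\dot\psi=\max\{0,\omega\}-(1+\lambda\psi)\psi$. Initially, $\psi$ equals $\mu^2$ or $2\mu^2$, so it remains positive. During each step, $p$ is a known smooth function and the set of $(t,x)$ with $\psi\ge0$ is compact. Thus, the solution continues through every step. For small $\mu$, the inequality $\psi\ge0$ and \eqref{eq:speed} imply \eqref{eq:track} and $\|\dot q\|\le V$. For example, \eqref{eq:psi2} gives $\|q-p\|\le3\mu$ and $|v|\le V/2+4\mu$. Theorem \ref{thm:safe} completes the proof.
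\end{proof}

\section{Concluding Remarks}

If $\bar r\ge8\rho$ and $\bar v\tau\ell\le c\rho$, then the single number $\Lambda$ in \eqref{eq:Lambda} determines, up to logarithms, how many obstacles satisfying (A1)--(A3) can be avoided forever with line-of-sight scans. Thus, a sensor of fixed range can protect a sufficiently fast robot against any finite number of such obstacles, provided that it scans often enough, the obstacles start far enough away, and the robot patrols.

Several questions remain open. The constants are not optimized, so the results are scaling laws and do not give a numerical threshold for the experiment in \cite{safari}. We do not know which logarithms in \eqref{eq:main} are necessary. The model excludes walls, acceleration limits, a limited field of view, and the regime $\bar v\tau>\rho$. Finally, the general upper bounds use obstacles that overlap or, as in Remark \ref{rem:disjoint}, are small. For obstacles that are both disjoint and of size comparable to $\rho$, Theorem \ref{thm:safe} still applies, but the capacity may be larger.

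\appendix[Proofs of Propositions \ref{prop:cone}--\ref{prop:arrows}]

\begin{proof}[Proof of Proposition \ref{prop:cone}]
Both bounds are trivial if $\|w-z\|\le2s$. Otherwise, the rays form a cone of half-angle $\arcsin(s/\|w-z\|)$, which gives the first bound. If $[y,z]$ meets $\SB(w,s)$, then $y$ lies in the part of this cone inside $\SB(z,4h)$. That part has volume at most $Ch^d(s/\|w-z\|)^{d-1}$, which gives the second bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:giant}]
Choose $a,a'\in\SA$ and $k\in\{0,\ldots,N-1\}$ independently and uniformly. Starting from $a$, raise the last coordinate to $k$, change the other coordinates to those of $a'$ one at a time, and descend to $a'$. This path lies in $d+1$ axis-parallel lines. Each is uniformly distributed among the $N^{d-1}$ lines of $\SG$ with its direction. Thus, the path meets $\SY$ with probability at most $(d+1)|\SY|/N^{d-1}<1/2$. Hence, some $a$ is joined in $\SG\setminus\SY$ to more than half of $\SA$.
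\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:arrows}]
Let $\SX$ be the set reachable from $a$ along arrows, including $a$. Mark each edge of the neighbor graph that joins $\SX$ to $\SY$. If a triangle has vertices $x\in\SX$ and $y\in\SY$, then its third vertex $z$ is either in $\SY$ or satisfies $x\to z$. Thus, every triangle has zero or two marked edges.

Every closed walk in $\SG$ is a sum of triangles modulo two. Indeed, triangles inside a unit cube replace a diagonal edge by axis-parallel edges, cycles of axis-parallel edges are sums of unit squares, and each unit square is a sum of two triangles. Hence, every closed walk has an even number of marked edges.

A path from $a$ to $a'$ in $\SG\setminus\SY$ has no marked edge. Thus, a path from $a$ to $a'$ in $\SA$ has an even number of them. An edge of this second path is marked exactly when one endpoint is in $\SX$ and the other is not, because every neighbor of $\SX$ in $\SA\setminus\SY$ belongs to $\SX$. Since $a\in\SX$, it follows that $a'\in\SX$.
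\end{proof}

\end{document}
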